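# Sharp Regret for Large Risk-Aware Multi-Agent Bandits: Sorting, Entropy and the Cost of Unknown Means

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the risk-aware multi-agent bandit model of Shao, Ye and Lui, a platform assigns $N$ agents to $K$ Gaussian arms for $T$ rounds and maximizes the sum of the agents' empirical mean-variances. Regret is measured against the optimal adaptive policy, which earlier analyses replace by a static assignment. We show that in large systems the error of this replacement is the leading term of the regret. We assume independent arms, known capacities, bounded means, variances bounded away from zero, boundedly many eligibility classes and a fixed optimality gap. On every such instance, the optimal policy's gain per agent over the static one is the entropy of the occupied arm means at resolution $T^{-1/2}$, up to explicit constant factors and lower-order terms. Suppose further that capacities are $O(N/K)$, $T$ is polynomially related to $K$, at least $K$ agents can access all arms, and $K,N/K\to\infty$. For a nondegenerate class of instances with variances at most one, the minimax regret is then $(1+o(1))N\ln\min\{T,K^2\}$. Averaging over a vanishing perturbation of the means, we also identify the optimal regret near each instance, up to $o(N\ln K)$, through a Cramér–Rao constant. A sorting algorithm attains it. For fully occupied unit-capacity arms with equal variances and unrestricted eligibility, we find the optimal policy exactly.

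**KEYWORDS:** Multi-armed bandits, multi-agent systems, mean-variance, minimax regret

## 1 INTRODUCTION

### 1.1 Motivations

A crowdsourcing platform may care about the stability of the revenue that each worker generates, as well as its average. Shao, Ye and Lui [1] model this by charging the platform for the empirical variance of each agent's revenue. The arms have capacities, and the agents have different eligible arm sets. The goal is to compete with the best policy that knows the arm distributions.

That policy is not static, and it has not been characterized. The analysis in [1] uses the best static assignment as a proxy and bounds the difference by a term independent of the horizon. This leaves two questions open: what does the optimal policy gain, and how much of that gain can a learner obtain?

Multiple agents change both questions. Even when the optimal number of agents on each arm is unique, all ways of seating the agents are tied. The platform can exploit these ties. An agent whose running average has drifted upward can exchange arms with one whose average has drifted downward. Payments and total expected revenue stay the same, while the total empirical variance falls.

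We show that these exchanges can be worth order $N\ln K$, and that using them requires precise knowledge of the means. Finding the best arms costs much less when many agents share each arm. In large systems, the optimal regret therefore comes mainly from arms that the platform has already identified as optimal.

### 1.2 Contributions

All results concern independent Gaussian arms with known capacities. The first three also use the boundedness and gap conditions of Assumption 1. The first two are for large $K$, capacities $O(N/K)$ and horizons polynomially related to $K$. Their algorithms need $K$ agents who can access every arm.

- *Sharp minimax regret:* In the noise model of [1], with variances at most one and a nondegenerate instance class, the minimax regret is $(1+o(1))N\ln\min\{T,K^2\}$ as $N/K\to\infty$ (Corollary 1).
- *An optimal constant near each instance:* We allow any nonnegative correlation between agents on the same arm. On average over a vanishing perturbation of the means, the optimal regret is $W\ln\min\{T,K^2\}+O(N\ln\ln K+K\ln K)$, where $W$ is a sum of Cramér–Rao variances (Theorem 3). With partly private noise and large $N/K$, our learner outperforms the static policy that knows the distributions.
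- *An entropy law for the benchmark:* On every instance and at every horizon, we determine the value of reassignment up to explicit constant factors and lower-order terms (Theorem 2). It follows that the bound given in [1] for the static proxy cannot hold in general.
- *Exact solutions:* For fully occupied unit-capacity arms with equal variances and unrestricted eligibility, sorting the agents is optimal. If the labels of the arms are unknown, never moving an agent is exactly minimax (Theorem 1).

## 2 RELATED WORK

We discuss earlier work in two groups, risk-aware bandits and bandits with multiple plays, and then credit the tools we use.

Sani *et al.* [2] introduced bandits with empirical mean-variance. Vakili and Zhao [3] observed that the optimal known-model policy need not play a single arm, and described it as intractable in general. For one agent, they bounded its advantage by the smaller of a gap-dependent constant and $O(K\ln T)$. Cassel *et al.* [4] bounded related horizon gaps for general risk criteria. Zhu and Tan [5] and Hu *et al.* [6] gave further algorithms. Du *et al.* [7] studied a mean-covariance objective that is additive over time, so its benchmark is static.

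For risk-neutral multiple plays, Anantharam *et al.* [9] extended the theory of Lai and Robbins [8], in which regret comes from sampling suboptimal arms. Wang *et al.* [10] added unknown capacities. The closest work is [1]. Its bound for our objective is of order at least $N^2\ln T$ when the unused arms have total capacity of order $N$. Unlike our algorithm, theirs also learns the capacities and needs neither the horizon nor a gap bound.

We use the variance update of Welford [11], majorization [12], and the optimality of couplings given by gradients of convex functions [13]. Lemma 1 is a selection-bias bound in the style of Russo and Zou [14]. The comparison between entropy and log-rank follows Alon and Orlitsky [15]. Logarithmic costs of unknown parameters in prediction go back to Rissanen [16]. Our facts about one-dimensional transport are in [17]. The sorting policy is a discrete relative of rank-based diffusions [18].

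## 3 SYSTEM MODEL

We describe the arms and agents in Sections 3.1 and 3.2, and the objective in Section 3.3.

### 3.1 Arms on the platform

Arm $k\in\{1,\dots,K\}$ has $m_k\ge1$ seats, which are filled in order. In each round, a seat yields net revenue $\theta_k$ plus noise. The noise vector of arm $k$ is centered Gaussian, with variance $\sigma_k^2$ on each seat and correlation $\gamma_k\in[0,1]$ between different seats. These vectors are independent across arms and rounds.

The independent-risk model of [1] has $\gamma_k=1$, with $\theta_k$ equal to mean utility minus cost. The average revenue of a full arm has variance
$$s_k^2=\sigma_k^2\Big(\gamma_k+\frac{1-\gamma_k}{m_k}\Big).$$
This is the inverse of the Fisher information about $\theta_k$ in one round. Idling is arm $0$, which has unlimited capacity and $\theta_0=\sigma_0=s_0=0$.

### 3.2 Agents' assignments

The agents form $J$ classes, each with its own eligible arms. In [1] there are two classes, VIPs and non-VIPs. An *assignment* $a$ maps agents to arms, respecting eligibility and capacities. Its *load* $n=(n_0,\dots,n_K)$ counts the agents on each arm.

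Following [1, Proposition 2], payments exactly cover costs. Every assignment with the intended load is then an equilibrium, and the platform selects one. The platform knows the capacities and eligible sets, and observes the revenue $X_{i,t}$ of each agent $i$.

### 3.3 Platform's risk-aware problem

Let $x_{i,t}$ be agent $i$'s running average and $R_i(t)=\sum_{s\le t}(X_{i,s}-x_{i,t})^2$. The objective of a policy $\pi$, as in [1, (7)–(8)], is
$$\eta_\pi(T)=\sum_{i=1}^N\mathbb E\Big[\rho\sum_{t=1}^TX_{i,t}-R_i(T)\Big],\qquad \rho\ge0 .$$
Put $\eta_k=\rho\theta_k-\sigma_k^2$ and $g(n)=\sum_kn_k\eta_k$.

**Assumption 1.** For $k\ge1$, $|\theta_k|\le B$ and $0<\underline\sigma\le\sigma_k\le\bar\sigma\le1$. There is a feasible load $n^*$ with $n_0^*=0$ such that $g(n^*)-g(n)\ge\Delta\|n-n^*\|_1$ for every feasible $n$, where $\Delta>0$.

The constants $c,C$ and those in $O(\cdot)$ depend only on $B,\underline\sigma,\Delta,\rho,J$ and, where it is used, the constant $b$ of Assumption 2. Define
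$$V=\sum_kn_k^*\sigma_k^2,\qquad W=\sum_kn_k^*s_k^2\le V.$$

Suppose that at time $t$ agent $i$ is put on arm $k$ for $\ell$ rounds, and averages $y$ over them. Then $R_i$ grows by the block's own sum of squared deviations plus $\frac{t\ell}{t+\ell}(y-x_{i,t})^2$. Given the past, the block's expected contribution to the objective is therefore
$$\ell\eta_k+\frac{\ell}{t+\ell}\Big[\sigma_k^2-t(\theta_k-x_{i,t})^2\Big].\tag{1}$$

The *static policy* repeats one assignment with load $n^*$. By (1), it earns $Tg(n^*)+V$. We define
$$\mathrm{Gain}(\pi)=\eta_\pi(T)-Tg(n^*)-V,\qquad G_T=\sup_\pi\mathrm{Gain}(\pi),$$
where the supremum is over policies that know the instance. The regret of [1, (9)] is $\mathrm{Reg}(\pi)=G_T-\mathrm{Gain}(\pi)$. In particular, $G_T$ is the regret of the static policy.

## 4 UNIT CAPACITIES: EXACT OPTIMAL POLICIES

We begin with a case in which the load is fixed and only the seating matters.

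**Theorem 1.** *Let $K=N$, $m_k=1$ and $\sigma_k=\sigma>0$, and let every agent be eligible for every arm. Restrict all policies, including the benchmark, to leave no agent idle. For every $\theta$ and $T$:*

*(i) It is optimal to match, in each round, the agents sorted by running average to the arms sorted by mean.*

*(ii) If the platform knows $\theta$ only up to a permutation, its minimax regret over the permutations is exactly $G_T$. The static policy attains this value.*

*Remark:* The proofs are in the appendices. In part (ii), every arm is observed in every round, so no exploration is needed. Still, no learner captures any of the value of sorting on average over the labelings.

## 5 KNOWN ARMS: THE VALUE OF REASSIGNMENT

Divide the real line into cells $[jT^{-1/2},(j+1)T^{-1/2})$. Draw arm $k$ with probability $n_k^*/N$, and let $H_T$ be the Shannon entropy, in nats, of the cell containing $\theta_k$.

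**Theorem 2.** *Under Assumption 1, for all $N$, $K$, $T$ and all capacities,*
$$\underline\sigma^2H_T-C\ln(2+H_T)\ \le\ \frac{G_T}{N}\ \le\ 2\bar\sigma^2H_T+C\ln(2+H_T).$$

*Remark:* The gain depends on how many means can be distinguished within the horizon, even if they are all very close.

Theorem 1 of [1] and its remark bound the static proxy's regret by
$$N\sum_{k>1}\frac{(\theta_1-\theta_k)^2}{\eta_1-\eta_k}+N+1 .$$
Take $K=N$, unrestricted eligibility, $m_k=\sigma_k=\rho=1$ and $\theta_k=2-k/N^3$. This expression is at most $N+2$. For $T\ge N^6$, however, Theorem 2 gives $G_T\ge N\ln N-O(N\ln\ln N)$.

## 6 UNKNOWN ARMS: SHARP REGRET IN LARGE SYSTEMS

We specify the regime in Section 6.1, give the algorithm in Section 6.2, and state matching bounds in Section 6.3.

### 6.1 Notations and calculations

**Assumption 2.** For a constant $b\ge1$, we have $m_k\le bN/K$ for all $k\ge1$ and $K^{1/b}\le T\le K^b$. Also, $K$ is sufficiently large in terms of the constants.

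Write
$$\lambda=\ln K,\qquad \Lambda=\ln\min\{T,K^2\}.$$
Given a base instance with means $\theta^\circ$, its *local perturbation* draws $\theta_k\sim\mathcal N(\theta_k^\circ,\lambda^{-2})$ independently for $k\ge1$. All other parameters stay fixed, and $n^*,V,W$ refer to the base instance.

Formula (1) suggests the answer. A platform that knows the means can make $(\theta_k-x_{i,t})^2$ negligible by sorting, and so gains $V/t$ in round $t$. This continues until fluctuations of size $t^{-1/2}$ fall below the spacing of the means, which is roughly $1/K$. A learner faces a squared error of at least about $s_k^2/t$, and so gives up $W/t$.

### 6.2 Algorithm design

For a sufficiently large constant $C_0$, set
$$t_0=\lceil C_0\ln\lambda\rceil,\quad t_1=\lceil C_0\lambda\rceil,\quad \tau_0=\lceil\lambda^{12}\rceil,\quad \tau_{j+1}=\tau_j+\lceil\tau_j/\lambda\rceil .$$
Let $j_*$ be the last index with $\tau_j\le\min\{T,K^2/\lambda^{20}\}$. We have not optimized these exponents.

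**Algorithm 1: Scout and sort**

1. *Scouting.* Choose $K$ agents eligible for all arms as scouts. Keep one on the first seat of each arm through round $t_1$. At times $t_0$ and $t_1$, estimate each $\eta_k$ from its scout's sample mean and variance, and find a feasible load maximizing the estimated $g$.
2. *Provisional assignment.* Let $a^0$ realize the load found at $t_0$. Non-scouts idle through round $t_0$ and then follow $a^0$ through round $t_1$. If an arm would be overfull, one of its non-scouts idles.
3. *Commitment.* Among assignments realizing the load found at $t_1$, let $a^1$ agree with $a^0$ on the most agents. Play $a^1$ in rounds $t_1+1,\dots,\tau_0$.
4. *Teams.* For each occupied arm, let $\hat\sigma_k$ be the sample standard deviation of its first seat during step 3. Put agents in the same team if they share a class and their arms have the same value of $\lfloor\lambda\hat\sigma_k\rfloor$. Each team keeps its seats from then on.
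5. *Sorting.* At each time $\tau_j$ with $j\le j_*$, let $p_k$ be the average of all revenues observed on arm $k$ after $t_1$. Within each team, match agents sorted by running average to seats sorted by $p_k$. Hold this assignment until the next sort, or until $T$ after the last sort.

Ties are broken deterministically. The algorithm uses only minimum-cost flows and sorting. It knows $T$ and the constants in the assumptions, but not the means, variances, correlations or $n^*$.

### 6.3 Regret bounds

**Theorem 3.** *Let the base instance satisfy Assumptions 1 and 2, and take expectations over its local perturbation.*

*(i) The static policy has expected regret $\mathbb E\,G_T=V\Lambda+O(N\ln\ln K)$.*

*(ii) Every policy that observes $\theta$ only through the revenues, even if it knows the base instance, satisfies*
$$\mathbb E\,\mathrm{Reg}\ \ge\ W\Lambda-CN\ln\ln K .$$

*(iii) If at least $K$ agents are eligible for all arms, Algorithm 1 satisfies*
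$$\mathbb E\,\mathrm{Reg}\ \le\ W\Lambda+C(N\ln\ln K+K\ln K).$$

*Remark:* As $K,N/K\to\infty$, all error terms are $o(N\Lambda)$. With fully shared noise, $W=V$, so no learner improves on the static policy at leading order. With fully private noise, $W\le K$, and Algorithm 1 recovers almost all of the optimal policy's advantage.

**Corollary 1.** *Fix capacities and eligible sets, with at least $K$ agents eligible for all arms, and let Assumption 2 hold. Let $\mathcal I$ consist of all instances with $\gamma_k=1$ that satisfy Assumption 1 with $\bar\sigma=1$. Suppose $\mathcal I$ is nondegenerate: it contains an instance with $\sigma_1=\dots=\sigma_K=1$ that satisfies Assumption 1 with $(B/2,2\Delta)$ in place of $(B,\Delta)$. Then*
$$N\Lambda-CN\ln\ln K\ \le\ \inf_\pi\sup_{\mathcal I}\mathrm{Reg}(\pi)\ \le\ N\Lambda+C(N\ln\ln K+K\ln K).$$
*In particular, the minimax regret is $(1+o(1))N\ln\min\{T,K^2\}$ as $K,N/K\to\infty$.*

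*Remark:* For a nondegenerate example, take unrestricted eligibility, even $K$, common capacity $m\ge2$, $N=Km/2$, $\rho=1$, $B=6$ and $\Delta=1/4$. Give half of the arms mean $3$ and the rest mean $2$.

## 7 CONCLUSIONS

Under the stated assumptions, the value of reassigning agents is governed by an entropy. In large systems, the part of this value that cannot be learned is governed by Fisher information. In the noise model of [1], that part is the leading term of the minimax regret when $N/K\to\infty$. When $N/K$ is bounded, our regret bounds match only up to a constant factor. We have not treated unknown capacities, vanishing gaps or correlation between different arms.

## APPENDIX A: TWO BASIC FACTS

Fix an agent. Let $u_t$ be the mean of its arm $a_t$ in round $t$, and let $\varepsilon_t=X_t-u_t$. Put
$$\bar u=\frac1T\sum_tu_t,\qquad M=\sum_t\varepsilon_t,\qquad Q=\sum_t(u_t-\bar u)^2,\qquad Q_y=\sum_t(u_t-y)^2=Q+T(\bar u-y)^2 .$$
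Expanding the square gives $\sum_t\varepsilon_t^2-R(T)=2\bar uM-Q+M^2/T-2\sum_tu_t\varepsilon_t$. The last sum has mean zero. Hence the agent's objective is
$$\mathbb E\Big[\sum_t\eta_{a_t}+2\bar uM-Q+\frac{M^2}{T}\Big],\qquad\text{where }\ \mathbb EM^2=\mathbb E\sum_t\sigma_{a_t}^2\le T.\tag{2}$$

**Lemma 1.** *Let $w$ be a positive weight function on a fixed finite set of reals, let $Y$ be any random element of that set, and let $\beta>0$. Then*
$$\mathbb E[2YM-\beta Q_Y]\le\frac{2\bar\sigma^2}{\beta}\Big(\ln\sum_yw(y)-\mathbb E\ln w(Y)\Big).$$

*Proof.* Let $Z(y)=\frac{\beta}{2\bar\sigma^2}\sum_t[2\varepsilon_t(y-u_t)-\beta(y-u_t)^2]$. Applying the Gaussian moment generating function round by round gives $\mathbb Ee^{Z(y)}\le1$. By Jensen's inequality,
$$\mathbb E[Z(Y)+\ln w(Y)]\le\mathbb E\ln\sum_yw(y)e^{Z(y)}\le\ln\sum_yw(y).$$
Finally, use $\mathbb E\sum_tu_t\varepsilon_t=0$. ∎

The same proof applies to an agent chosen independently at random.

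## APPENDIX B: PROOF OF THEOREM 1

Let $S_t\in\mathbb R^N$ list the agents' total revenues. Every arm is used once per round, so $\eta_\pi(T)$ equals a constant plus $\mathbb E|S_T|^2/T$.

**(i)** The value functions are $F_T(s)=|s|^2$ and $F_t(s)=\max_v\mathbb EF_{t+1}(s+v+\varepsilon)$. Here $v$ ranges over permutations of $\theta$, and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. By backward induction they are convex and symmetric. So is $f=\mathbb EF_{t+1}(\cdot+\varepsilon)$.

Suppose $s_i\ge s_j$ and $v_i<v_j$, and let $v'$ exchange $v_i$ and $v_j$. Then $s+v$ lies on the segment between $s+v'$ and the vector obtained from $s+v'$ by exchanging coordinates $i$ and $j$. Thus $f(s+v)\le f(s+v')$. Repeated exchanges lead to the sorted matching.

**(ii)** Let the mean vector $v$ be a uniformly random permutation of $\theta$. Let $Z_t$ list the arms' total revenues. Let $\tilde S_t$ list the agents' totals, indexed by their arms in round $t+1$. Write $\mathbb E_0$ for expectation when the same policy runs on arms with zero means. The likelihood ratio of the history is $L_t(Z_t)$, where
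$$L_t(z)=\operatorname{avg}_v\exp\Big(\frac{\langle v,z\rangle-t|\theta|^2/2}{\sigma^2}\Big)$$
is convex and symmetric. Changing measure gives
$$\mathbb E|S_{t+1}|^2-\mathbb E|S_t|^2=|\theta|^2+N\sigma^2+2\sigma^2\,\mathbb E_0\langle\tilde S_t,\nabla L_t(Z_t)\rangle .$$
By convexity and symmetry,
$$\langle\tilde S_t-Z_t,\nabla L_t(Z_t)\rangle\le L_t(S_t)-L_t(Z_t).$$
Under zero means, both $S_t$ and $Z_t$ have law $\mathcal N(0,t\sigma^2I)$, whatever the policy. The right side therefore has mean zero. So every increment is maximized by $\tilde S_t=Z_t$, which holds for the static policy.

Thus every policy has average gain at most zero. Since $G_T$ does not depend on the labeling, the claim follows. ∎

## APPENDIX C: PROOF OF THEOREM 2

### C.1 Upper bound

It suffices to consider a policy with nonnegative gain. Apply Appendix A to a uniformly random agent. Let $n_t$ be the load in round $t$, and put $L=\mathbb E\sum_t\|n_t-n^*\|_1/N$. By (2) and the gap,
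$$\mathrm{Gain}/N\le\mathbb E[2\bar uM-Q]+1-\Delta L.$$

Let $h=T^{-1/2}$ and $Y=h\lfloor\bar u/h\rfloor$. For $\beta\le1$,
$$2\bar uM-\beta Q\le2YM-\beta Q_Y+2h|M|+1.$$
Take $w$ in Lemma 1 to be the law of $Y$, and write $H(\cdot)$ for entropy. The choices $\beta=1$ and $\beta=1/2$ give
$$\mathrm{Gain}/N\le2\bar\sigma^2H(Y)+4,\qquad \tfrac12\mathbb EQ+\Delta L\le4H(Y)+4.\tag{3}$$

The agent's arm in a uniformly random round has a law within total variation $L/(2T)$ of $n^*/N$. Couple it with an arm $k$ of law $n^*/N$ so that the two differ with probability at most $L/(2T)$. Then
$$T\,\mathbb E(\bar u-\theta_k)^2\le\mathbb EQ+2B^2L\le C(1+H(Y)).$$
So the integer $D=\lfloor\bar u/h\rfloor-\lfloor\theta_k/h\rfloor$ satisfies $\mathbb E|D|\le C(2+H(Y))$.

The geometric law maximizes entropy on the nonnegative integers for a given mean, so $H(D)\le\ln(1+\mathbb E|D|)+2$. Hence
$$H(Y)\le H_T+H(D)\le H_T+\ln(2+H(Y))+C.$$
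This first gives $H(Y)\le2H_T+C$, and then $H(Y)\le H_T+\ln(2+H_T)+C$. Substitute into (3). ∎

### C.2 Lower bound

The case $T=1$ is trivial, because $H_1=O(1)$ and $G_1\ge0$. Let $T\ge2$.

**Lemma 2.** *Suppose $d$ agents of one class occupy seats whose means lie in distinct cells. By exchanging these seats among themselves, they can achieve*
$$\sum_i\mathbb E[2\bar u_iM_i-Q_i]\ge\underline\sigma^2\ln d!-Cd .$$

*Proof.* Write $\sigma=\underline\sigma$ and $\tau=T-1$. Let $v$ range over the $d!$ permutations of the means. All have the same squared norm $A\le B^2d$.

*A diffusion.* Define
$$\Phi(y)=\sigma^2\ln\sum_ve^{2\langle v,y\rangle/\sigma^2}.$$
Let $P_y$ be the law on permutations proportional to these summands, and let $f(y)$ be its mean. Then $\nabla\Phi=2f$ and $\operatorname{tr}\nabla^2\Phi=4(A-|f|^2)/\sigma^2$.

Let $\Xi$ be a standard Brownian motion in $\mathbb R^d$. Since $f$ is bounded and Lipschitz, the equation $dY=f(Y)\,ds+\sigma\,d\Xi$ with $Y_0=0$ has a strong solution. By Itô's formula, $\Phi(Y)$ has drift $2|f|^2+2(A-|f|^2)=2A$. Thus
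$$\mathbb E\Phi(Y_\tau)=\sigma^2\ln d!+2A\tau.$$
Completing the square gives
$$\Phi(y)=|y|^2/\tau+\tau A+\sigma^2\ln\sum_ve^{-\tau|v-y/\tau|^2/\sigma^2}.$$
The last sum is at most $\prod_i\sum_ke^{-T(\theta_k-y_i/\tau)^2/2}\le C^d$, where $k$ ranges over the $d$ arms, because their means lie in distinct cells. Therefore
$$\mathbb E|Y_\tau|^2\ge\tau^2A+\tau(\sigma^2\ln d!-Cd).\tag{4}$$

*A policy that follows the diffusion.* When agent $i$ uses arm $k$, the platform computes
$$\xi_{i,t}=(\sigma/\sigma_k^2)\,\varepsilon_{i,t}+(1-\sigma^2/\sigma_k^2)^{1/2}\chi_{i,t},$$
where $\chi_{i,t}$ is a fresh standard normal. The agents use distinct arms. Given the past, $\xi_t$ is therefore standard normal in $\mathbb R^d$ and independent of the centered residual $\varepsilon_t-\sigma\xi_t$. Joining the partial sums of the $\xi_t$ by independent Brownian bridges produces $\Xi$.

Play a fixed permutation $v_1$ in round 1. In round $t+1$, draw the permutation from $\int_{t-1}^tP_{Y_s}\,ds$ with fresh randomness. Let $U$ be the sum of the $T$ permutations played. Then
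$$\mathbb E[U\mid\Xi]=v_1+Y_\tau-\sigma\Xi_\tau .$$
The vector $U$ depends only on $\Xi$ up to time $\tau$ and on the sampling randomness. The residuals are centered given these, so $\mathbb E\langle U,M\rangle=\sigma\mathbb E\langle U,\Xi_\tau\rangle$. By Jensen's inequality,
$$\sum_i\mathbb E[2\bar u_iM_i-Q_i]=\frac{\mathbb E|U+\sigma\Xi_\tau|^2-\sigma^2d\tau}{T}-TA\ \ge\ \frac{\mathbb E|v_1+Y_\tau|^2}{T}-TA-d.$$
By (4) and $\mathbb E\langle v_1,Y_\tau\rangle\ge-\tau A$, this is at least $(1-1/T)\sigma^2\ln d!-4A-Cd$. Finally, $d\le2B\sqrt T+2$ implies $(\ln d!)/T\le Cd$. ∎

Fix an assignment with load $n^*$. In each class, rank the cells by their numbers of agents, $c_1\ge c_2\ge\cdots$. Partition the class into groups, where group $l$ has one agent from every cell with $c_r\ge l$. The group sizes $d_l$ satisfy $\sum_l\ln d_l!=\sum_rc_r\ln r$.

Run Lemma 2 in every group. Dependence between groups does not affect the sum of expectations. The load stays $n^*$, so $\sum_i\mathbb EM_i^2/T=V$. By (2),
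$$G_T/N\ge\underline\sigma^2\,\mathbb E\ln r-C,$$
where $r$ is the rank of a uniformly random agent's cell within its class.

Class and rank determine the cell. Comparing the law of $r$ with the law proportional to $r^{-1-\alpha}$ therefore gives
$$H_T\le\ln J+H(r)\le\ln J+(1+\alpha)\mathbb E\ln r+\ln(1+1/\alpha).$$
With $\alpha=1/(1+H_T)$, we obtain $\mathbb E\ln r\ge H_T-\ln(2+H_T)-\ln J-1$. ∎

## APPENDIX D: UPPER BOUNDS ON THE GAIN

From now on Assumption 2 holds. Call an event *negligible* if its probability is $O(T^{-2})$. There are at most $bN$ seats, so the realized objective of any policy has $L^2$ norm $O(NT)$. By Cauchy–Schwarz, a negligible event contributes $O(N)$ to its expectation.

Except with probability $2Ke^{-c\lambda^2}$, which is negligible, the perturbed instance satisfies Assumption 1 with $(2B,\Delta/2)$ and the same $n^*$. We define the gain using this $n^*$ for every $\theta$. This convention does not affect regret.

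**Proposition 1.** *Under the local perturbation, $\mathbb EG_T\le V\Lambda+CN\ln\lambda$. Every policy as in Theorem 3(ii) has $\mathbb E\,\mathrm{Gain}\le(V-W)\Lambda+CN\ln\lambda$.*

*Proof.* Let $t_2=\min\{T,K^2\}$.

*Rounds up to $t_2$.* For a learner, the posterior of $\theta$ is a product of Gaussians. Each round adds at most $s_k^{-2}$ to the precision of $\theta_k$. After at most $t$ rounds, the posterior variance therefore satisfies
$$v_k\ge s_k^2/(t+\lambda^2).\tag{5}$$
Set $w_t=(1-1/t)/(t+\lambda^2)$ for a learner, and $w_t=0$ for a policy that knows $\theta$. By (1) with $\ell=1$, round $t$ contributes at most
$$\mathbb E\sum_kn_{t,k}\big(\eta_k+\sigma_k^2/t-w_ts_k^2\big).$$
We have $0\le\sigma_k^2/t-w_ts_k^2\le1/t$. By the gap, replacing $n_t$ by $n^*$ cannot decrease this expression when $t\ge2/\Delta$, outside a negligible event. The earlier rounds and that event contribute an error of $O(N)$.

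Since $\sum_{t\le t_2}1/t\le\Lambda+1$, the total is at most
$$t_2\,\mathbb Eg(n^*)+V\Lambda-W\sum_{t\le t_2}w_t+CN.$$
For a learner, $\sum_{t\le t_2}w_t\ge\Lambda-C\ln\lambda$.

*Rounds after $t_2=K^2$.* Fix an agent, and condition on $\theta$ and the first $t_2$ rounds. Let $x$ be its running average. The difference $R(T)-R(t_2)$ is the sum of squared deviations of the sequence whose first $t_2$ revenues are replaced by $x$.

Use the notation of Appendix A with $u_t=x$ and $\varepsilon_t=0$ for $t\le t_2$. The remaining rounds contribute
$$\mathbb E\Big[\sum_{t>t_2}\eta_{a_t}+2\bar uM-Q+M^2/T\Big].$$
Let $Y$ be the point of $\{x,\theta_0,\dots,\theta_K\}$ nearest to $\bar u$. Every $u_t$ lies in this set, so $T(\bar u-Y)^2\le Q$ and $Q_Y\le2Q$. It follows that $2(\bar u-Y)M\le Q/2+2M^2/T$, and hence
$$2\bar uM-Q+M^2/T\le2YM-Q_Y/4+3M^2/T.$$

Apply Lemma 1 to the rounds after $t_2$, with $\beta=1/4$, $\bar\sigma=1$ and $w(y)=e^{-K^2(y-x)^2/32}$. The conditional expectation of the right side is at most
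$$8\ln\sum_yw(y)+3\le8\ln(2+C\nu)+3,$$
where $\nu$ is the largest number of the means $\theta_1,\dots,\theta_K$ in an interval of length $1/K$.

Each mean has density at most $\lambda$. So for $j=\lceil8\lambda\rceil$,
$$\Pr(\nu>j)\le K\binom Kj(\lambda/K)^j\le K(e\lambda/j)^j\le K^{-7}.$$
Thus $\mathbb E\ln(2+C\nu)\le C\ln\lambda$. Summing over agents and using the gap, these rounds contribute at most $(T-t_2)\mathbb Eg(n^*)+CN\ln\lambda$. ∎

## APPENDIX E: ANALYSIS OF ALGORITHM 1

### E.1 Finding the load

**Lemma 3.** *Fix an instance satisfying Assumption 1 with $(2B,\Delta/2)$. Then $a^1$ has load $n^*$ outside a negligible event. If $a^1$ is held until time $t\in[t_1,T]$, the objective at time $t$ is at least $tg(n^*)-C(N\ln\lambda+K\lambda)$.*

*Proof.* Let $e_k$ be the absolute error in the estimate of $\eta_k$ after $s$ rounds. Gaussian and chi-square tail bounds give
$$\Pr(e_k>\Delta/4)+\mathbb E[e_k\mathbf 1\{e_k>\Delta/4\}]\le Ce^{-cs}.$$
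The estimated optimal load $n$ satisfies
$$\tfrac\Delta2\|n-n^*\|_1\le\sum_{k\ge1}e_k|n_k-n_k^*|\le\tfrac\Delta4\|n-n^*\|_1+\sum_{k\ge1}m_ke_k\mathbf 1\{e_k>\Delta/4\}.$$
For large $C_0$, it follows that $\mathbb E\|n-n^*\|_1\le CN/\lambda^2$ at both $t_0$ and $t_1$. At $t_1$, it also follows that $\Pr(n\ne n^*)\le CKe^{-ct_1}=O(T^{-2})$.

Next, draw an edge $a^0(i)\to a^1(i)$ for each agent who moves. There is no directed cycle, since undoing it would increase agreement with $a^0$. The edges thus split into $\|n(a^0)-n(a^1)\|_1/2$ paths.

No path contains two agents of one class. Otherwise the earlier agent could move directly to the later one's destination, while the later one and those between them stay put. Each path therefore has at most $J$ edges, so
$$\sum_i\Pr(a^0(i)\ne a^1(i))\le CN/\lambda^2 .$$
The expected number of pairs $(i,s)$ with agent $i$ off arm $a^1(i)$ in round $s$ is then at most $Nt_0+2Kt_1+CNt_1/\lambda^2$. This is $O(N\ln\lambda+K\lambda)$.

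Now use $R_i(t)\le\sum_{s\le t}(X_{i,s}-\theta_{a^1(i)})^2$ and expand. Relative to $t\,\mathbb Eg(n(a^1))$, each such pair costs $O(1)$. The only other terms are
$$2\,\mathbb E\Big[\theta_{a^1(i)}\sum_{s\le t_1}\varepsilon_{i,s}\Big].$$
For a scout, this is $O(\sqrt{t_1})$. A non-scout receives no noise before $a^0$ is fixed, so we may replace $\theta_{a^1(i)}$ by $\theta_{a^1(i)}-\theta_{a^0(i)}$. By Cauchy–Schwarz, the non-scouts' terms total $O(N\sqrt{t_1}/\lambda)=O(N)$. Finally, $t\,\mathbb E[g(n^*)-g(n(a^1))]=O(N)$. ∎

For the rest of the analysis, we modify the algorithm on two negligible events. If $a^1$ has the wrong load, replace it by a fixed assignment with load $n^*$. If some $|\hat\sigma_k-\sigma_k|$ exceeds $1/\lambda$, use the true standard deviations to form the teams. The second event has probability at most $CKe^{-c\tau_0/\lambda^2}$.

There are now $O(\lambda)$ teams. On each team $\mathcal T$, we have $\sigma_k=\sigma_{\mathcal T}+O(1/\lambda)$, where $\sigma_{\mathcal T}$ is the standard deviation of one of its arms.

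Let $\mathcal G$ be generated by the scouts' observations through $t_1$ and the estimates $\hat\sigma_k$. It determines the teams and their seats. After $t_1$ the occupied seats are deterministic, and Gaussian sample variances are independent of time averages. Hence, given $\mathcal G$:

- The $\theta_k$ are independent Gaussians with variances $(\lambda^2+t_1/\sigma_k^2)^{-1}\ge1/(2\lambda^2)$.
- At a time $t\ge\tau_0$, the errors $p_k-\theta_k$ are independent centered Gaussians. They are independent of $\theta$ and have variances at most $2/t$.

### E.2 Sorting absorbs noise

For a random vector indexed by agents, let $\|x\|^2=N^{-1}\mathbb E\sum_ix_i^2$. Let $\delta(x,y)$ be the value of $\|x-y\|$ after both vectors are sorted within each team. It satisfies the triangle inequality, and $\delta(x,y)\le\|x-y\|$.

We regard $\theta$ and $p$ as vectors indexed by agents through their current arms. Exchanges within teams do not affect $\delta$. Put $\epsilon_t=\lambda^{-3/2}t^{-1/2}$.

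**Lemma 4.** *Let $\tau_0\le t\le K^2/\lambda^{20}$.*

*(a) At time $t$, $\delta(p,\theta)\le C\epsilon_t$.*

*(b) Let $\mathcal F\supseteq\mathcal G$ determine the assignment and a vector $z$ with $\|z\|\le C$. Given $\mathcal F$, let $\zeta$ be centered Gaussian and independent across arms. Suppose its coordinates on each team have a common $\mathcal G$-measurable standard deviation $r_{\mathcal T}\le2/\sqrt t$. Then*
$$\delta(z+\zeta,\theta)\le\delta(z,\theta)+C\epsilon_t .$$

*Proof.* Put $r=2/\sqrt t$. Identify a vector with the counting measures of its coordinates on the teams. For two random families of measures with masses $|\mathcal T|$ and quantile functions $F_{\mathcal T}^{-1},\tilde F_{\mathcal T}^{-1}$, define
$$\delta_\kappa^\kappa=\frac1N\,\mathbb E\sum_{\mathcal T}\int_0^{|\mathcal T|}\big|F_{\mathcal T}^{-1}-\tilde F_{\mathcal T}^{-1}\big|^\kappa .$$
These are averaged Wasserstein distances, and $\delta_2=\delta$. For $\kappa=1$, the integral equals $\int|F_{\mathcal T}-\tilde F_{\mathcal T}|$. Hölder's inequality gives $\delta_2\le\delta_1^{1/3}\delta_4^{2/3}$.

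Write $z*\phi$ for the family obtained by convolving each team's measure with $\mathcal N(0,r_{\mathcal T}^2)$. Applying this operation to both families cannot increase $\delta_2$.

*A fluctuation bound.* Condition on a $\sigma$-field that determines the teams and assignment. Suppose the pairs $(z_i,\zeta_i)$ are then independent across arms. Suppose also that, given $z$, each $\zeta_i$ is centered Gaussian with standard deviation at most $r$. Put
$$D_{\mathcal T}(u)=\sum_{i\in\mathcal T}\big(\mathbf 1\{z_i+\zeta_i\le u\}-\mathbf 1\{z_i\le u\}\big).$$
An arm holds at most $bN/K$ agents, so conditionally
$$\operatorname{Var}D_{\mathcal T}(u)\le\frac{bN}K\sum_{i\in\mathcal T}\Pr(|\zeta_i|\ge|u-z_i|).$$
Also,
$$\int(1+u^2)\Pr(|\zeta_i|\ge|u-z_i|)\,du\le Cr\,\mathbb E(1+z_i^2).$$
Let $\bar D_{\mathcal T}$ be the conditional mean of $D_{\mathcal T}$. Apply Cauchy–Schwarz in $u$ with weight $1+u^2$, and then over the $O(\lambda)$ teams. If $\|z\|\le C$, we obtain
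$$\frac1N\,\mathbb E\sum_{\mathcal T}\int|D_{\mathcal T}-\bar D_{\mathcal T}|\le C\sqrt{\lambda r/K}\le Cr\lambda^{-9/2}.\tag{6}$$
The last step uses $t\le K^2/\lambda^{20}$.

*Applications.* Conditioning on $\mathcal F$ in (6) gives $\delta_1(z+\zeta,z*\phi)\le Cr\lambda^{-9/2}$.

Next condition on $\mathcal G$ and take $z=\theta$. Let $\zeta'$ be any noise as above that is conditionally independent of $\theta$. Two Gaussians with equal means and variances $v$ and $v+r'^2$ have distribution functions at $L^1$ distance at most $r'^2/(2\sqrt v)$. Since $v\ge1/(2\lambda^2)$ and $t\ge\lambda^{12}$,
$$\int|\bar D_{\mathcal T}|\le|\mathcal T|\,r^2\lambda\le2|\mathcal T|\,r\lambda^{-5}.$$
With (6), this gives $\delta_1(\theta+\zeta',\theta)\le Cr\lambda^{-9/2}$.

Taking $\zeta'=p-\theta$ bounds $\delta_1(p,\theta)$. Taking independent $\zeta_i'\sim\mathcal N(0,r_{\mathcal T}^2)$ and averaging over them bounds $\delta_1(\theta*\phi,\theta)$, by Jensen's inequality.

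In each of these three comparisons, $\delta_4\le Cr$. Hence $\delta_2\le Cr\lambda^{-3/2}\le C\epsilon_t$, which proves (a). For (b),
$$\delta(z+\zeta,\theta)\le\delta(z+\zeta,z*\phi)+\delta(z*\phi,\theta*\phi)+\delta(\theta*\phi,\theta)\le\delta(z,\theta)+C\epsilon_t.$$
This step does not require $\zeta$ to be independent of $\theta$. ∎

### E.3 The gain from sorting

**Proposition 2.** *Under the local perturbation, $\mathbb EG_T\ge V\Lambda-CN\ln\lambda$. If at least $K$ agents are eligible for all arms, Algorithm 1 has $\mathbb E\,\mathrm{Gain}\ge(V-W)\Lambda-C(N\ln\lambda+K\lambda)$.*

*Proof.* We begin with the algorithm. At time $t=\tau_j$, let $q_k$ and $v_k$ be the posterior mean and variance of $\theta_k$ given the whole history $\mathcal F$. On occupied arms, $v_k\le2/t$.

*Estimation errors.* At most $J$ arms are partly filled under $n^*$. Indeed, if two such arms held agents of one class, we could move an agent in either direction. Since $g$ is linear, this would contradict the gap. Partly filled arms thus hold $O(N/K)$ agents.

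On a full arm,
$$\frac{s_k^2}{t-t_1}=\mathbb E(p_k-\theta_k)^2=\mathbb Ev_k+\mathbb E(p_k-q_k)^2.$$
Together with (5) and $t\ge\lambda^{12}$, this gives
$$\|p-q\|^2\le\frac{C}{\lambda t},\qquad N\|\theta-q\|^2\le\frac Wt+\frac{CN}{\lambda t}.\tag{7}$$

*Tracking.* Let $x$ be the vector of running averages, and put $d_j=\delta(x,p)$. Just after sorting, $d_j=\|x-p\|$. Since $a^1$ is held from $t_1$ to $\tau_0$, we have $d_0\le Ct_1/\tau_0+C/\sqrt{\tau_0}\le C/\sqrt{\tau_0}$.

For $j<j_*$, put $t'=\tau_{j+1}$ and $\ell=t'-t\le2t/\lambda$. Let $y$ list the agents' averages over this block. The next running averages are
$$x'=z+\frac\ell{t'}(q-p)+\tilde\zeta,\qquad z=\frac{tx+\ell p}{t'},\qquad \tilde\zeta=\frac\ell{t'}(y-q).$$
Here $\|z\|\le C$ and $\|z-p\|=(t/t')d_j$. By (7), the middle term of $x'$ has norm at most $C\epsilon_t$.

Given $\mathcal F$, the vector $\tilde\zeta$ is centered Gaussian and independent across arms. Its coordinates have standard deviations
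$$\frac{\sqrt\ell}{t'}\sqrt{\sigma_k^2+\ell v_k}=\frac{\sqrt\ell}{t'}\big(\sigma_{\mathcal T}+O(1/\lambda)\big).$$
Rescale them to have standard deviation exactly $\sigma_{\mathcal T}\sqrt\ell/t'$. This changes the vector by at most $C\epsilon_t$ in norm. Lemma 4(b), together with Lemma 4(a) at $t$ and $t'$, now gives
$$d_{j+1}\le(t/t')\,d_j+C\epsilon_t.$$
Hence $\tau_{j+1}d_{j+1}\le\tau_jd_j+C\lambda^{-3/2}\sqrt{\tau_j}$. Since $\sum_{l<j}\sqrt{\tau_l}\le C\lambda\sqrt{\tau_j}$, we obtain
$$d_j^2\le C\tau_0/\tau_j^2+C/(\lambda\tau_j).$$
The posterior mean gives the orthogonal decomposition $\|\theta-x\|^2=\|\theta-q\|^2+\|q-x\|^2$. With (7), this shows that just after the sort at $t=\tau_j$,
$$tN\|\theta-x\|^2\le W+CN(\tau_0/t+1/\lambda).\tag{8}$$

*Summing the blocks.* By (1) and (8), the block from $t$ to $t'$ contributes at least
$$\ell\,\mathbb Eg(n^*)+\frac\ell{t'}\Big[V-W-CN\Big(\frac{\tau_0}t+\frac1\lambda\Big)\Big].$$
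There are $O(\lambda^2)$ blocks, and $\ell/t'=\ln(t'/t)+O(\lambda^{-2})$. Therefore
$$\sum\frac\ell{t'}=\Lambda+O(\ln\lambda)=O(\lambda),\qquad \sum\frac\ell{t'}\cdot\frac{\tau_0}t=\tau_0\sum\Big(\frac1t-\frac1{t'}\Big)\le1.$$
By (1) and (8) again, the final holding period contributes at least $(T-\tau_{j_*})\mathbb Eg(n^*)-CN$. Lemma 3 covers the first $\tau_0$ rounds. Adding these bounds proves the claim for the algorithm.

*Known means.* A policy that knows $\theta$ needs no scouts. It holds a fixed assignment with load $n^*$ until $\tau_0$, forms teams from the true variances, and sorts with $p=\theta$. Repeat the argument with $\mathcal G$ trivial and $\theta$ included in $\mathcal F$. Now $q=p=\theta$ and $v_k=0$, so $W$ is replaced by zero and there is no exploration cost. This gives the bound on $\mathbb EG_T$. ∎

### E.4 Proofs of Theorem 3 and Corollary 1

Propositions 1 and 2 give Theorem 3(i). Subtracting their bounds on the learner's gain from part (i) gives parts (ii) and (iii). ∎

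For the upper bound in Corollary 1, run Algorithm 1 but hold $a^1$ until $T$. By Lemma 3, its gain is at least $-C(N\ln\lambda+K\lambda)$ on every instance of $\mathcal I$. Moreover,
$$H_T\le\min\{\ln K,\ \ln(2B\sqrt T+2)\}.$$
Theorem 2 therefore gives $G_T\le N\Lambda+CN\ln\lambda$ on $\mathcal I$.

For the lower bound, apply Theorem 3(ii) to the instance in the nondegeneracy condition, for which $W=N$. Its perturbation lies in $\mathcal I$ outside a negligible event. So the worst-case regret on $\mathcal I$ is at least $N\Lambda-CN\ln\lambda$. ∎

## REFERENCES

[1] Q. Shao, J. Ye, and J. C. S. Lui, "Risk-aware multi-agent multi-armed bandits," *MobiHoc*, 2024.

[2] A. Sani, A. Lazaric, and R. Munos, "Risk-aversion in multi-armed bandits," *NeurIPS*, 2012.

[3] S. Vakili and Q. Zhao, "Risk-averse multi-armed bandit problems under mean-variance measure," *IEEE Journal of Selected Topics in Signal Processing*, 2016.

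[4] A. Cassel, S. Mannor, and A. Zeevi, "A general framework for bandit problems beyond cumulative objectives," arXiv:1806.01380.

[5] Q. Zhu and V. Y. F. Tan, "Thompson sampling algorithms for mean-variance bandits," *ICML*, 2020.

[6] H. Hu, A. Charpentier, M. Ghossoub, and A. Schied, "The multi-armed bandit problem under the mean-variance setting," arXiv:2212.09192.

[7] Y. Du, S. Wang, Z. Fang, and L. Huang, "Continuous mean-covariance bandits," *NeurIPS*, 2021.

[8] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, 1985.

[9] V. Anantharam, P. Varaiya, and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I," *IEEE Transactions on Automatic Control*, 1987.

[10] X. Wang, H. Xie, and J. C. S. Lui, "Multiple-play stochastic bandits with shareable finite-capacity arms," *ICML*, 2022.

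[11] B. P. Welford, "Note on a method for calculating corrected sums of squares and products," *Technometrics*, 1962.

[12] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, Springer, 2011.

[13] M. Knott and C. S. Smith, "On the optimal mapping of distributions," *Journal of Optimization Theory and Applications*, 1984.

[14] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

[15] N. Alon and A. Orlitsky, "A lower bound on the expected length of one-to-one codes," *IEEE Transactions on Information Theory*, 1994.

[16] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Transactions on Information Theory*, 1984.

[17] S. Bobkov and M. Ledoux, *One-Dimensional Empirical Measures, Order Statistics, and Kantorovich Transport Distances*, Memoirs of the AMS, 2019.

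[18] A. D. Banner, R. Fernholz, and I. Karatzas, "Atlas models of equity markets," *Annals of Applied Probability*, 2005.
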